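# Tight Stash Exponents for Online MAP Inference of Nonsymmetric Determinantal Point Processes on Random Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the memory of two online MAP inference algorithms for Nonsymmetric Determinantal Point Processes (NDPPs) grows when $n$ items arrive in random order. The algorithms, Online-LSS and Online-2-neighbor of Reddy et al. (2021), maintain $k$ items, accept swaps that gain more than a factor $\alpha$, and keep evicted items in a stash. For fixed $k\ge2$ and $\alpha>1$, we prove that the worst-case expected stash size over all ranks is $n^{1/2+o(1)}$ for Online-LSS and $n^{1/3+o(1)}$ for Online-2-neighbor. With embedding dimension $d>k$, the latter becomes $\min\{d,n^{1/3}\}\,n^{o(1)}$. The previously known bound is logarithmic in a data-dependent ratio and can be as large as $n$. Our examples show that it is tight up to these thresholds, and our upper bounds replace it beyond them.

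## 1 Introduction

Determinantal Point Processes (DPPs) originated as a model of fermions (Macchi, 1975) and have become a standard tool for subset selection in machine learning (Kulesza & Taskar, 2012). A DPP weights each subset by the corresponding principal minor of a kernel matrix. Symmetric kernels express only repulsion between items, while nonsymmetric kernels can also express attraction (Gartrell et al., 2019; 2021). Maximum a posteriori (MAP) inference asks for the heaviest subset of size $k$.

Reddy et al. (2021) proposed online local search algorithms for this problem. Online-LSS tries to swap each arriving item into its solution. Online-2-neighbor also tries to swap in the two most recent arrivals together. Both retain evicted items in a *stash*, which is the only part of their memory that grows with the stream. Reddy et al. bound its size by $O(\log_\alpha\Delta)$, where $\Delta$ is the ratio of the optimum to the first solution found.

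This bound does not imply sublinear memory. A diagonal kernel whose entries grow fast enough along the stream sends all but $k$ items to the stash. That example depends on the order, however, and Reddy et al. also run their algorithms on randomly permuted streams. We ask how far their bound can be improved in that setting. Our contributions are as follows.

**Online-LSS:** For every nonnegative objective and every $\alpha\ge1$, both algorithms have expected stash size $O(\sqrt{kn\log n})$ on a random stream. For $k\ge2$ and $n\ge80k^3$, we construct an NDPP on which Online-LSS has expected stash size $\Omega(\sqrt{kn})$.

**Online-2-neighbor:** On NDPPs with fixed $k\ge2$ and $\alpha>1$, the exponent of Online-2-neighbor is exactly $1/3$. Its pair swaps were introduced to improve solution quality, but they also reduce the worst-case stash by a polynomial factor. The condition $\alpha>1$ is needed: for $\alpha=1$ and $k=3$, the exponent is again $1/2$.

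**Table 1:** Worst-case expected stash size on a random stream. Here $\varepsilon>0$ is any constant. The lower bounds concern these two algorithms, and the dimension $d$ is unrestricted unless it is shown.

| Algorithm | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Online-LSS | $\alpha\ge1$, $k\ge2$, $n\ge80k^3$ | $O(\sqrt{kn\log n})$ | $\Omega(\sqrt{kn})$ |
| Online-2-neighbor | fixed $\alpha>1$ and $k\ge2$; $d>k$ | $O(\min\{d,n^{1/3}\}\,n^\varepsilon)$ | $\Omega(\min\{d,n^{1/3}\})$ |
| Online-2-neighbor | $\alpha=1$, $k=3$ | $O(\sqrt{n\log n})$ | $\Omega(\sqrt n)$ |

## 2 Related Work

Bhaskara et al. (2020) introduced online local search with a stash for symmetric DPPs and obtained a $k^{O(k)}$ approximation. Reddy et al. (2021; 2022) carried the approach over to NDPPs. Offline, Anari & Vuong (2022) showed that swaps of two items give a $k^{O(k)}$ approximation for NDPPs, whereas single swaps give no finite factor. Woodruff & Yasuda (2022) constructed online coresets for related geometric problems, with sizes that depend on a condition number or on bit complexity. We know of no earlier bound on the stash of either NDPP algorithm that is sublinear in $n$ and independent of $\Delta$.

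Our proofs borrow three ideas. The union bound over solutions described by few items is familiar from sample compression (Littlestone & Warmuth, 1986) and from sampling methods for linear programming (Clarkson, 1995). That locally maximal determinants reveal singular values is the basis of rank-revealing factorizations (Gu & Eisenstat, 1996; Pan, 2000). Our reduction to skew-symmetric kernels uses a second-moment calculation in the style of Godsil & Gutman (1981).

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $S-a+x=(S\setminus\{a\})\cup\{x\}$. The principal submatrix of $\mathbf L$ indexed by $S$ is $\mathbf L_S$. An NDPP of embedding dimension $d$ has kernel
$$\mathbf L=\mathbf V^\top\mathbf V+\mathbf B^\top\mathbf C\mathbf B,$$
where $\mathbf V,\mathbf B\in\mathbb R^{d\times n}$ and $\mathbf C$ is skew-symmetric. Its objective is $f(S)=\det\mathbf L_S\ge0$. A *random stream* presents the items in uniformly random order.

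Both algorithms begin with a *start-up phase*, in which an arriving item is added to $S$ if the value stays nonzero, until $|S|=k$. As in the definition of $\Delta$ by Reddy et al., no swaps occur in this phase. The ratio of $\max_{|S|=k}f(S)$ to the value at the end of start-up is $\Delta$.

**Outline of Online-LSS:** When $x_t$ arrives, the algorithm finds the best set $S-a+x_t$ with $a\in S$. If its value is at most $\alpha f(S)$, nothing changes. Otherwise the algorithm performs an *update*. It adopts the new set, puts $a$ in the stash $T$, and then exchanges single items between $S$ and $T$ for as long as some exchange gains a factor greater than $\alpha$.

**Outline of Online-2-neighbor:** When $x_{t-1}\notin S$, the candidates also include all sets $S-a-b+x_{t-1}+x_t$. The search after an update exchanges up to two items at a time.

Ties and the order of exchanges may be decided by any rule that depends only on the past. We call $K_t=S_t\cup T_t$ the *kept set* after time $t$. It never shrinks, and an update adds one or two items to it.

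**Definition 1** (Improving items and pairs). Let $\mathcal I_1(S)$ be the set of items $x\notin S$ with $f(S-a+x)>\alpha f(S)$ for some $a\in S$. For Online-2-neighbor, let $\mathcal I_2(S)$ be the set of ordered pairs $(x,y)$ of distinct items outside $S$ with $f(S-a-b+x+y)>\alpha f(S)$ for some distinct $a,b\in S$. For Online-LSS, set $\mathcal I_2(S)=\emptyset$.

After start-up, both algorithms maintain the invariant
$$\mathcal I_1(S_t)\cap K_t=\emptyset,\qquad \mathcal I_2(S_t)\cap(K_t\times K_t)=\emptyset.\tag{1}$$

## 4 Online-LSS on Random Streams

In this section, we determine the worst-case stash size of Online-LSS up to a factor $O(\sqrt{\log n})$.

### 4.1 Upper Bound

**Theorem 2.** *Let $f$ be any nonnegative set function and let $\alpha\ge1$. On a random stream of length $n$, both Online-LSS and Online-2-neighbor satisfy $\mathbb E|T|=O(\sqrt{kn\log n})$.*

Each update keeps a random improving item or pair, and by (1) no later solution is improved by what was kept. The improving sets at different times must therefore be almost disjoint, so most of them are small. The proof is in Appendix A.

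### 4.2 Lower Bound

**Theorem 3.** *Let $k\ge2$, $\alpha\ge1$ and $n\ge80k^3$, and let $1\le m\le\sqrt{n/(16k)}$ be an integer. There is an NDPP on $n$ items, with $d\le k(m+1)$ and $\log\Delta=O(km\log(2\alpha))$, on whose random stream Online-LSS has $\mathbb E|T|\ge km/6$.*

Thus, for fixed $\alpha>1$, the bound $O(\log_\alpha\Delta)$ is attained on random streams at every size from order $k$ to order $\sqrt{kn}$. The entries of this kernel span a range exponential in $m$. A wide range of values is unavoidable, since $\Delta\ge\alpha^{|T|}$. The construction is in Appendix C.

## 5 Online-2-neighbor on Random Streams

We next show that pair swaps lower the exponent to $1/3$.

### 5.1 Upper Bound

**Theorem 4.** *Fix $k\ge2$, $\alpha>1$ and $\varepsilon>0$. For every NDPP of embedding dimension $d$, Online-2-neighbor on a random stream of length $n$ satisfies*
$$\mathbb E|T|=O\big(\min\{d,n^{1/3}\}\,n^\varepsilon\big).$$
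*The implied constant depends only on $k$, $\alpha$ and $\varepsilon$.*

The stash term $d\log_\alpha\Delta$ in the space bound of Reddy et al. can therefore be replaced, in expectation, by $d\min\{d,n^{1/3}\}n^\varepsilon$. Unlike Theorem 2, this result uses the determinantal form of $f$. We prove it in Appendix B.

### 5.2 Lower Bounds

**Theorem 5.** *The following hold for Online-2-neighbor on a random stream.*

*(a) Let $k\ge2$, $\alpha\ge1$ and $n\ge80k^3$, and let $1\le m\le n^{1/3}/11$ be an integer. Some NDPP on $n$ items, with $d=m+k$ and $\log\Delta=O(k^2m\log(2\alpha))$, has $\mathbb E|T|\ge m/2$.*

*(b) For $k=3$ and $\alpha=1$, some NDPP on $n$ items has $\mathbb E|T|=\Omega(\sqrt n)$.*

Both parts are proved in Appendix C. For fixed $k$ and $\alpha>1$, polynomial growth requires nonsymmetry: Appendix D derives $\mathbb E|T|=O(\log n)$ for symmetric kernels from known arguments.

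## 6 Conclusion

We determined the stash exponents of Online-LSS and Online-2-neighbor on random NDPP streams. For fixed $k\ge2$ and $\alpha>1$, they are $1/2$ and $1/3$. We do not know whether the factor $n^\varepsilon$ in Theorem 4 can be made polylogarithmic, or how the stash of Online-LSS depends on $d$ when $d$ is much smaller than $\sqrt{kn}$.

## A General Upper Bound Details

**Conventions.** If start-up never ends, the stash is empty. Otherwise, condition on the start-up phase, delete the items it discarded, and restart the clock. In Appendices A, B and D, the letter $n$ denotes the number of remaining items. They form a set $U$ and arrive in uniformly random order $x_1,\dots,x_n$. We have $K_0=S_0$, and $x_0\in S_0$ is the last start-up item.

Let $\mathcal H_t$ be the history through time $t$. Put $U_t=U\setminus\{x_1,\dots,x_{t-1}\}$ and $n_t=|U_t|$. An object indexed by $t$ is *predictable* if $\mathcal H_{t-1}$ determines it. Let $\beta=Ck\log(n+k)$ for a large absolute constant $C$. The symbol $\lesssim$ hides absolute constants in this appendix.

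**Lemma 6.** *Let $Z_t\in[0,2]$ be determined by $\mathcal H_{t+1}$, and put $z_t=\mathbb E[Z_t\mid\mathcal H_{t-1}]$. With probability at least $1-4e^{-\beta}$,*
$$\sum_tZ_t\le2\sum_tz_t+8\beta\qquad\text{and}\qquad\sum_tz_t\le2\sum_tZ_t+8\beta.$$

*Proof.* On $[0,1]$ we have $e^u\le1+2u$ and $e^{-u}\le1-u/2$. Hence, summing over times of one parity, both $\exp\sum(Z_t/2-z_t)$ and $\exp\sum(z_t/4-Z_t/2)$ have expectation at most $1$. Apply Markov's inequality to each, and add the two parities. ∎

Every sequence to which we apply Lemma 6 is specified by $O(k)$ items and $O(1)$ integers of size $O(n)$. By a union bound, all these applications hold simultaneously with probability at least $1-1/(n+k)$. We work on this event, and may then choose the parameters after seeing the stream. The complement contributes at most $1$ to $\mathbb E|T|$.

Let $Y_t\subseteq U_t$ be the set of items that would cause an update by arriving at time $t$. Define the predictable sets
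$$F_t=\begin{cases}Y_t&\text{if }x_{t-1}\in K_{t-1},\\ \mathcal I_1(S_{t-1})\cap U_t&\text{otherwise,}\end{cases}$$
$$P_t=\{(x,y)\in\mathcal I_2(S_{t-1})\cap U_t^2:\ x\notin Y_t,\ y\notin\mathcal I_1(S_{t-1})\}.$$
In both cases $\mathcal I_1(S_{t-1})\cap U_t\subseteq F_t\subseteq Y_t$. Call a time $t<n$ *active* if $x_t\in F_t$, or $x_{t+1}\in F_t$, or $(x_t,x_{t+1})\in P_t$.

**Lemma 7.** *(a) If $x_t\in F_t$, then $x_t\in K_t$. If $(x_t,x_{t+1})\in P_t$, then both items lie in $K_{t+1}$.*

*(b) For an update at time $t<n$, put $t'=t$ if $x_{t-1}\in K_{t-1}$, and $t'=t-1$ otherwise. Then $t'$ is active, and the newly kept items lie in $\{x_{t'},x_{t'+1}\}$.*

*Proof.* (a) The first claim follows from $F_t\subseteq Y_t$. For the second, there is no update at time $t$. At time $t+1$, a pair swap passes the threshold and no single swap does.

(b) If $x_{t-1}\in K_{t-1}$, then $x_t\in Y_t=F_t$, and only $x_t$ is new. Otherwise there was no update at time $t-1$, so $S_{t-2}=S_{t-1}$ and $x_{t-1}\notin Y_{t-1}$. Then either $x_t\in\mathcal I_1(S_{t-2})$, which gives $x_t\in F_{t-1}$, or $(x_{t-1},x_t)\in P_{t-1}$. ∎

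We call $t'$ the *active time* of these items. Define
$$\pi_t(x)=\Pr\big[t\text{ is active and }x\in\{x_t,x_{t+1}\}\mid\mathcal H_{t-1}\big],$$
with $\pi_n=0$, and write $\pi_t(D)=\sum_{x\in D}\pi_t(x)$. For each sequence of predictable sets $D_t$ used below, Lemma 6 gives
$$\sum_{t\text{ active}}|D_t\cap\{x_t,x_{t+1}\}|\lesssim\beta+\sum_t\pi_t(D_t).\tag{2}$$

A *block* is a set of times $\{t:\nu\le n_t<2\nu\}$, where $\nu\ge2$ is a power of two. For a set $E$ of times, put
$$a_E(x)=\sum_{t\in E}\frac{\mathbf 1[x\in F_t]}{n_t},\qquad c_E(x)=\sum_{t\in E}\pi_t(x).$$

**Lemma 8.** *For every subset $E$ of the block with parameter $\nu$,*
$$\|a_E\|_2^2+\|c_E\|_2^2\lesssim\beta|E|/\nu.$$

*Proof.* Fix $t$. Let $\hat F$ be $\mathcal I_1(S_{t-1})$, together with $\{y:(x_{t-1},y)\in\mathcal I_2(S_{t-1})\}$ if $x_{t-1}\in K_{t-1}$. This set is specified by at most $k+1$ items. It contains $F_t$, and by (1) it misses $K_{t-1}$. By Lemma 7(a), the indicators $\mathbf 1[x_s\in F_s\cap\hat F]$ vanish for all $s<t$. Similarly, the indicators $\mathbf 1[(x_s,x_{s+1})\in P_s\cap\mathcal I_2(S_{t-1})]$ vanish for all $s\le t-2$. Applying Lemma 6, and bounding each remaining term by $1$, we get
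$$\sum_{s\le t}\frac{|F_s\cap F_t|}{n_s}\lesssim\beta,\qquad\sum_{s\le t}\frac{|P_s\cap P_t|}{n_s(n_s-1)}\lesssim\beta.$$

Let $b_E(x,y)=\sum_{t\in E}\mathbf 1[(x,y)\in P_t]/(n_t(n_t-1))$. Expanding the squares gives $\|a_E\|_2^2\lesssim\beta|E|/\nu$ and $\|b_E\|_2^2\lesssim\beta|E|/\nu^2$. By the definition of an active time,
$$c_E(x)\le2a_E(x)+\frac{2\|a_E\|_1}{\nu-1}+\sum_y\big(b_E(x,y)+b_E(y,x)\big).$$
All these functions are supported on the fewer than $2\nu$ items unseen at the start of the block. By Cauchy–Schwarz, $\|c_E\|_2\lesssim\|a_E\|_2+\sqrt\nu\,\|b_E\|_2$, which proves the lemma. ∎

**Proof of Theorem 2.** By Lemma 8, the part $E$ of a prefix $[N]$ that lies in one block has $\|c_E\|_1\lesssim\sqrt{\beta|E|}$. If $N\le n/2$, the prefix meets at most two blocks, each with $\nu\ge n/4$. Otherwise we sum over all blocks, using $|E|\le\nu$. In both cases,
$$\|c_{[N]}\|_1\lesssim\sqrt{\beta N},\qquad\|c_{[N]}\|_2\lesssim\log n\cdot\sqrt{\beta N/n}.\tag{3}$$
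Apply (2) with $D_t=U$ for $t\le N$ and $D_t=\emptyset$ afterwards. By Lemma 7(b), $|T_N|\lesssim\beta+\sqrt{\beta N}$. Since also $|T_N|\le N$, we obtain
$$|T_N|\lesssim\sqrt{\beta N}\qquad\text{for all }N\le n.\tag{4}$$
Taking $N=n$ proves the theorem. ∎

## B Online-2-neighbor Upper Bound Details

*Proof sketch for Theorem 4.* We first replace the kernel, for the analysis only, by a skew-symmetric matrix with nearly the same $k\times k$ principal minors. We then show that many updates force the kept submatrix to have many large singular values. On the other hand, the tests of consecutive pairs certify that the matrix is the sum of a low-rank part, a sparse part and a small part. By Lemma 8, few kept items suffice to cover the sparse part. This limits the number of large singular values.

The full proof follows. Constants may now depend on $k$, $\alpha$ and $\gamma=\min\{\varepsilon/6,1/2\}$, and we may assume that $n$ is large.

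### B.1 Reduction to a Skew-Symmetric Matrix

We may assume that $k$ is even. If it is odd, add to $S_0$ an item with a very large diagonal entry and no off-diagonal entries. This item is never evicted, so the run is unchanged, and $k$ and $d$ each increase by one.

**Lemma 9.** *There are a skew-symmetric matrix $\mathbf A$ of rank at most $2d$ and a number $Q_0=n^{O(1)}$ such that $f(S)/Q_0\le\det\mathbf A_S\le Q_0f(S)$ whenever $|S|=k$.*

*Proof.* Let $\mathbf G$ be skew-symmetric with independent standard Gaussian entries above the diagonal, and put $\mathbf A=\mathbf V^\top\mathbf G\mathbf V+\mathbf B^\top\mathbf C\mathbf B$.

Fix $S$, and choose an orthogonal $\mathbf O$ with $\mathbf O^\top\mathbf V_S^\top\mathbf V_S\mathbf O=\operatorname{diag}(h)$. Put $\mathbf D=\mathbf O^\top\mathbf B_S^\top\mathbf C\mathbf B_S\mathbf O$. By orthogonal invariance, the entries of $\mathbf O^\top\mathbf V_S^\top\mathbf G\mathbf V_S\mathbf O$ above the diagonal are independent centered Gaussians with variances $h_ih_j$. Expand the Pfaffian in these entries. Monomials of distinct matchings are orthogonal, so
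$$\mathbb E\operatorname{Pf}(\mathbf A_S)^2=\sum_{J\subseteq[k],\ |J|\text{ even}}(|J|-1)!!\ \det\mathbf D_{[k]\setminus J}\prod_{j\in J}h_j.$$
Without the double factorials, this sum is $\det(\operatorname{diag}(h)+\mathbf D)=f(S)$. All terms are nonnegative, so $f(S)\le\mathbb E\det\mathbf A_S\le k!\,f(S)$.

If $f(S)=0$, the Pfaffian vanishes identically. Otherwise we use the inequality of Carbery & Wright (2001): a nonzero polynomial $p$ of degree at most $k$ in independent standard Gaussians satisfies $\Pr[|p|\le\eta(\mathbb Ep^2)^{1/2}]=O(k\eta^{1/k})$. Together with Markov's inequality, this shows that the claimed bounds fail for $S$ with probability less than $(n+k)^{-k}$ when $Q_0$ is a large power of $n$. A union bound finishes the proof. ∎

Fix such an $\mathbf A$. Write $\sigma_j(X)$ for the $j$-th largest singular value of $\mathbf A_X$, with $\sigma_0(X)=\infty$. These values do not decrease when $X$ grows. For a $k$-set $S$ with $f(S)>0$, put
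$$\boldsymbol\Gamma=\mathbf A_S^{-1}\mathbf A_{S,\cdot},\qquad\mathbf R^S=\mathbf A-\boldsymbol\Gamma^\top\mathbf A_S\boldsymbol\Gamma.$$
Thus $\mathbf R^S$ is the Schur complement of $\mathbf A_S$, padded with zeros.

**Lemma 10.** *There is $Q=n^{O(1)}$, with $Q\ge\max\{n,Q_0\}$, for which the following hold.*

*(a) If $X\supseteq S$ and $X\cap\mathcal I_1(S)=\emptyset$, then the ordered singular values of $\mathbf A_X$ and of $\mathbf A_S\oplus\mathbf R^S_{X\setminus S}$ agree within a factor $Q$.*

*(b) If $x,y\notin\mathcal I_1(S)$ and $(x,y)\notin\mathcal I_2(S)$, then $|\mathbf R^S_{xy}|\le Q\sigma_k(S)$.*

*(c) For all $t$ and $1\le j\le k$, we have $\sigma_j(S_t)\le\sigma_j(K_t)\le Q\sigma_j(S_t)$.*

*Proof.* The principal pivot identity (see Tsatsomeros, 2000) states that $\det\mathbf A_{S\triangle J}/\det\mathbf A_S$ is the principal minor, indexed by $J$, of
$$\begin{pmatrix}\mathbf A_S^{-1}&-\boldsymbol\Gamma\\ \boldsymbol\Gamma^\top&\mathbf R^S\end{pmatrix},$$
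where $\boldsymbol\Gamma$ and $\mathbf R^S$ are restricted to items outside $S$. This matrix is skew-symmetric, so
$$\frac{\det\mathbf A_{S-a+x}}{\det\mathbf A_S}=\Gamma_{ax}^2,\qquad\frac{\det\mathbf A_{S-a-b+x+y}}{\det\mathbf A_S}=\big((\mathbf A_S^{-1})_{ab}\mathbf R^S_{xy}-\Gamma_{ax}\Gamma_{by}+\Gamma_{ay}\Gamma_{bx}\big)^2.$$
For swaps that do not pass the threshold, both ratios are at most $\alpha Q_0^2$.

For (a), we have $\mathbf A_X=\mathbf P^\top(\mathbf A_S\oplus\mathbf R^S_{X\setminus S})\mathbf P$, where $\mathbf P=\left(\begin{smallmatrix}\mathbf I&\boldsymbol\Gamma\\0&\mathbf I\end{smallmatrix}\right)$ uses the columns of $\boldsymbol\Gamma$ in $X\setminus S$. By the first identity, $\mathbf P$ and $\mathbf P^{-1}$ have norm $n^{O(1)}$.

For (b), apply the second identity to an entry of $\mathbf A_S^{-1}$ of magnitude at least $1/(k\sigma_k(S))$.

For (c), invariant (1) and part (b) give $\|\mathbf R^{S_t}_{K_t\setminus S_t}\|\le n^{O(1)}\sigma_k(S_t)$. Apply (a) and enlarge $Q$. ∎

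For $s\le t$, let $r(s,t)$ be the number of singular values of $\mathbf A_{K_t}$ that exceed $Q^{k+1}\sigma_k(K_s)$. It is at most $2d$, and it can only decrease when the interval $[s,t]$ shrinks.

### B.2 Many Updates Force Many Singular Values

**Lemma 11.** *An interval $I=(s,t]$ contained in one block has $O(n^{2\gamma}(r(s,t)+1))$ updates.*

*Proof.* Let $u_0<\dots<u_M$ be the update times in $I$. We may assume $M\ge1$. Put $g_i=u_i-u_{i-1}$ and $M(\tau)=|\{i:g_i\ge\tau\}|$. Choose an integer $\tau_0\in[n]$ that maximizes $M(\tau)\tau^\gamma$, and put $M_0=M(\tau_0)$. Then
$$M(\tau)\le M_0(\tau_0/\tau)^\gamma\quad\text{for all }\tau\ge1.\tag{5}$$
In particular, $M\le n^\gamma M_0$. Call the solution $S_{u_{i-1}}$ *long* if $g_i\ge\tau_0$. There are $M_0$ long solutions.

*Step 1: separating the items.* Call the items of $K_{u_0}$ *old*. An item first kept at time $u_i$, with $i\ge1$, has a *weight*: the larger of $g_i/\tau_0$ and the number of long solutions containing it.

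Put $\Lambda_j=n^{(\gamma/3)^{k+1-j}}$ for $0\le j\le k+1$. A solution has $k$ items, so one of the $k+1$ intervals $(\Lambda_j,\Lambda_{j+1}]$ contains none of its weights. Fix an interval that works for a family $\mathcal S$ of at least $M_0/(k+1)$ long solutions. Write $\Lambda=\Lambda_j$, so that $\Lambda_{j+1}^\gamma=\Lambda^3$.

Call an item *regular* if its weight is at most $\Lambda$, and *exceptional* if its weight exceeds $\Lambda_{j+1}$. Every item of a solution in $\mathcal S$ is old, regular or exceptional. By (5) and double counting, the number of exceptional items is at most
$$2M(\tau_0\Lambda_{j+1})+kM_0/\Lambda_{j+1}\le(k+2)M_0/\Lambda^3.\tag{6}$$

*Step 2: few regular items improve a long solution.* Put $\tau=\lfloor\tau_0\Lambda\rfloor$. Let $E$ be the set of times $v\in I$ such that some $u_i$ lies in $[v-\tau,v)$. Membership in $E$ is predictable, and $E$ is specified by $I$ and $\min\{\tau,n\}$. By Lemma 7(b), it contains the active time of every regular item. By (5),
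$$|E|\le\tau+\sum_{\ell=1}^\tau M(\ell)\le3M_0\tau.$$

Let $S=S_{u_{i-1}}$ be long. By (1), a kept item of $\mathcal I_1(S)$ arrives after $u_{i-1}$. It cannot arrive before $u_i$, since it would cause an update. So every regular item of $\mathcal I_1(S)$, except possibly $x_{u_i}$, has its active time in $E\cap[u_i,n]$. By (2), the number of such items is
$$\lesssim\beta+\sum_{x\in\mathcal I_1(S)\cap U_{u_i}}c_E(x).$$
The set $\mathcal I_1(S)\cap U_{u_i}$ lies in $F_v$ for each of the $\tau_0$ times $v$ following $u_{i-1}$. These times belong to $E$, and they are disjoint for different long solutions. Summing over long solutions and using Lemma 8, the total count is
$$\lesssim\beta M_0+\frac{\nu}{\tau_0}\langle a_E,c_E\rangle\lesssim\beta M_0+\frac{\beta|E|}{\tau_0}\lesssim\beta M_0\Lambda.$$

*Step 3: selecting solutions.* Join two solutions of $\mathcal S$ if one contains a regular item that improves the other. A regular item lies in at most $\Lambda$ long solutions, so this graph has $O(\beta M_0\Lambda^2)$ edges. By Turán's theorem, it has an independent set of size $\Omega(M_0/(\beta\Lambda^2))$.

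By Lemmas 9 and 10(c), the product $\prod_{j=1}^k\sigma_j(K_v)$ is within a factor $Q^{k+1}$ of $f(S_v)$. Every update multiplies $f$ by more than $\alpha>1$. Hence, over $C'\log n$ updates, with $C'$ a suitable constant, some $\sigma_j(K_v)$ grows by a factor at least $Q^{k+5}$. Retain every $\lceil C'\log n\rceil$-th solution of the independent set, and then restrict to the most frequent index $j$. Since $\sigma_j(K_v)$ is monotone, we obtain pairwise nonadjacent solutions $S_{v_1},\dots,S_{v_m}$, with $v_1<\dots<v_m$, such that
$$m+1\gtrsim\frac{M_0}{\Lambda^2\log^2n},\qquad w_{i+1}\ge Q^{k+5}w_i,\quad\text{where }w_i=\sigma_j(K_{v_i}).\tag{7}$$

*Step 4: counting singular values.* Let $X_i$ consist of all old items, the regular items of all selected solutions, and the exceptional items kept by time $v_i$. These sets are nested, and $S_{v_i}\subseteq X_i\subseteq K_t$. No item of $X_i$ improves $S_{v_i}$. For regular items this follows from nonadjacency, and for the others it follows from (1). By Lemma 10(a) and (c), $\mathbf A_{X_i}$ therefore has a singular value in $[w_i/Q^2,\,Qw_i]$.

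Let $\rho_i$ count the singular values of $\mathbf A_{X_i}$ that are at least $w_i/Q^2$. Raising the threshold to $w_{i+1}/Q^2$ loses at least one of them. Adding one item is a perturbation of rank at most two, so it gains at most two. Thus
$$\rho_{i+1}\le\rho_i-1+2|X_{i+1}\setminus X_i|.$$
If $m\ge2$, then $\rho_2\le r(s,t)$, because $w_1\ge\sigma_k(K_s)$. Summing over $i$ and using (6), we get
$$m\le r(s,t)+2+2(k+2)M_0/\Lambda^3.$$
Since $\Lambda$ is at least a fixed positive power of $n$, the last term is negligible compared with the lower bound in (7). Hence $M_0\lesssim\Lambda^2\log^2n\cdot(r(s,t)+1)$. The lemma follows from $\Lambda\le n^{\gamma/3}$ and $M\le n^\gamma M_0$. ∎

### B.3 Pair Tests Leave Few Singular Values

**Lemma 12.** *Outside a further event of probability at most $1/n$, every integer $N\in[n^{1/3},n]$ satisfies*
$$r(\lfloor N/2\rfloor,N)\lesssim\log^3n\cdot\Big(N^{1/3}+\sqrt{N^{1/3}|K_N|}\Big).$$

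*Proof.* A *candidate* is a triple $(S,x,\theta)$, where $S$ is a $k$-set with $f(S)>0$, $x$ is an item, and $\theta$ is the magnitude of an entry of $\mathbf R^S$ (possibly zero). It defines the set
$$Y=\{y\in U:\ y\in\mathcal I_1(S)\text{ or }(x,y)\in\mathcal I_2(S)\},$$
and the graph $H$ on $U\setminus Y$ whose edges are the pairs $yz$ with $|\mathbf R^S_{yz}|>\theta$. Call a vertex *heavy* if its degree exceeds $n/N^{2/3}$.

Consider the sets $Y$, the sets of heavy vertices, and the vertex neighborhoods, over all candidates and all $N$. There are $n^{O(1)}$ of them. By Hoeffding's inequality for sampling without replacement, with probability at least $1-1/n$, each of them that has size at least $n^{1/3}$ has at least a quarter of its members arriving after time $n/2$. We assume this *sampling property* from now on.

*Step 1: finding a threshold.* Call an odd time $t$ with $t+1\le N/2$ *usable* if $|Y_t|\le n/N^{1/3}$. The conditional probability of an update at time $t$ is $|Y_t|/n_t$. By (4) and Lemma 6, these probabilities sum to $O(\sqrt{\beta N})$ over $t\le N$. So only $O(\sqrt\beta N^{5/6})$ times violate the size condition, and at least $N/5$ times are usable.

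At a usable time, define
$$\xi_t=\big|\mathbf R^{S_{t-1}}_{x_tx_{t+1}}\big|\cdot\mathbf 1[x_t,x_{t+1}\notin Y_t].$$
Let $\theta_t$ be the largest number with $\Pr[\xi_t\ge\theta_t\mid\mathcal H_{t-1}]\ge\beta^2/N$, and call $t$ a *hit* if $\xi_t\ge\theta_t$. The conditional hit probabilities sum to at least $\beta^2/5$, so Lemma 6 gives at least $k$ hits. Let $t^*$ be a usable time with the smallest threshold, and put $\theta=\theta_{t^*}$. We claim that
$$\theta\le Q^k\sigma_k(K_{\lfloor N/2\rfloor}).\tag{8}$$

We may assume $\theta>0$. Then at a hit $t$, neither $x_t$ nor $x_{t+1}$ lies in $Y_t$, so neither improves $S_{t-1}$. If the pair is not in $\mathcal I_2(S_{t-1})$, Lemma 10(b) gives (8). Otherwise the pair lies in $P_t$, and both items are kept. Applying Lemma 10(a) to $S_{t-1}+x_t+x_{t+1}$, and then part (c), we find
$$\sigma_{j+2}(K_{t+1})\ge Q^{-2}\min\{\sigma_j(K_{t-1}),\theta\}\qquad(0\le j\le k-2).$$
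Using this at $k/2$ successive hits proves (8).

*Step 2: the graph is sparse.* Take the candidate $(S,x,\theta)=(S_{t^*-1},x_{t^*-1},\theta)$. Then $Y\cap U_{t^*}=Y_{t^*}$, so the sampling property gives $|Y|\le4n/N^{1/3}$.

By the choice of $\theta$, fewer than $\beta^2n^2/N$ ordered pairs of $U_{t^*}$ are edges of $H$. If there are $h\ge n^{1/3}$ heavy vertices, the sampling property gives
$$\frac h4\cdot\frac{n}{4N^{2/3}}\le\frac{\beta^2n^2}N.$$
Let $Z$ consist of $Y$ and the heavy vertices. Then $|Z|\lesssim\beta^2n/N^{1/3}$. The subgraph $H'$ of $H$ induced on $U\setminus Z$ has maximum degree at most $n/N^{2/3}$.

*Step 3: covering the kept edges.* For $t\le N$, let $D_t$ consist of $Z$ and all $H'$-neighbors of items in $K_{t-1}$. For each fixed candidate, these sets are predictable and increasing, and $|D_N|\le|Z|+|K_N|n/N^{2/3}$. By (2), (3) and Cauchy–Schwarz, the number of items of $K_N$ that belong to $D_t$ at their active time $t$ is
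$$\lesssim\beta+\sqrt{|D_N|}\,\|c_{[N]}\|_2\lesssim\log^3n\cdot\Big(N^{1/3}+\sqrt{N^{1/3}|K_N|}\Big).$$
Put these items in a set $W$, together with $S_0$ and $x_n$. Also add every $x_t$, with $t\le N$, that is $H'$-adjacent to $x_{t-1}$ or $x_{t-2}$. By Lemma 6, the number of these additional items is
$$\lesssim\beta+\frac n{N^{2/3}}\sum_{t\le N}\frac1{n_t}\lesssim N^{1/3}\log n.$$

Now $K_N\setminus W$ misses $Z$. It also spans no edge of $H'$. To see this, suppose that $x_s,x_{s'}\in K_N$ are adjacent, with $s<s'<n$. If $s'\le s+2$, then $x_{s'}\in W$ by the last addition. Otherwise, the active time $t$ of $x_{s'}$ is at least $s+2$. Since $x_s\in K_{s+1}$, we have $x_{s'}\in D_t$, and again $x_{s'}\in W$.

All entries of $\mathbf R^S$ on $K_N\setminus W$ thus have magnitude at most $\theta$. Since $\mathbf A-\mathbf R^S$ has rank $k$, the matrix $\mathbf A_{K_N}$ is the sum of a matrix of rank at most $k+2|W|$ and a matrix of norm at most $n\theta$. By (8) and $Q\ge n$, we conclude that $r(\lfloor N/2\rfloor,N)\le k+2|W|$. ∎

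**Proof of Theorem 4.** Apply Lemma 11 to each of the $O(\log n)$ blocks, with $r\le2d$. This gives $|K_n|\lesssim dn^{3\gamma}$.

For the other bound, the first $n^{1/3}$ arrivals contribute at most $n^{1/3}$ items. Cover the remaining times by $O(\log n)$ intervals $(\lfloor N/2\rfloor,N]$ with $N\ge n^{1/3}$, and split these at block boundaries. Lemmas 11 and 12 give
$$|K_n|\lesssim n^{3\gamma}\Big(n^{1/3}+\sqrt{n^{1/3}|K_n|}\Big).$$
Hence $|K_n|\lesssim n^{1/3+6\gamma}\le n^{1/3+\varepsilon}$. The excluded events contribute $O(1)$ to the expectation. ∎

## C Lower Bound Details

We define each kernel on a set of *types*. Items of the same type have identical vectors, so any set with a repeated type has value zero. We then draw $n$ types independently. Conditional on their multiset, the order is uniform. Some fixed multiset therefore attains at least the expectation that we compute.

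**The ladder kernel.** Put $\rho=\sqrt{2\alpha}$. A *ladder* has types at positions $0,\dots,m+1$. Its only nonzero entries are
$$L_{00}=1,\qquad L_{j,j+1}=-L_{j+1,j}=\rho^{j+1}\quad(0\le j\le m).$$
The only pairs with a nonzero minor are the pairs $\{j,j+1\}$, whose minor is $\rho^{2(j+1)}$.

Take the direct sum of $q\le k/2$ ladders and $k-2q$ *dummy* types, each with diagonal entry $\lambda=(2\rho^{m+1})^k$. This is a nonnegative diagonal matrix plus a skew-symmetric matrix, so it is an NDPP kernel with $d=qm+k$.

By the recurrence for tridiagonal determinants, every nonzero principal minor is at least $1$. By Hadamard's inequality, every principal minor on at most $k$ ladder types is at most $\lambda$. Therefore $\Delta\le\lambda^{k-2q+1}$, and a solution containing all dummies never loses one.

**The stream.** The dummies and the positions $0$ and $1$ are the $k$ *start types*. Put $p=8m/n$. Each position $j\ge3$ has probability $p$, and each position $2$ has probability $\min\{p,1/(8k^3)\}$. In both applications below, $qmp\le1/2$. The start types share the remaining probability equally, so each has probability at least $1/(2k)$.

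List the start types with position $0$ before position $1$ in each ladder. This list appears as a subsequence of the stream after at most $2k^2$ arrivals in expectation. By Wald's identity, some position $2$ arrives during this period with probability at most $2k^2q/(8k^3)\le1/8$. If none does, start-up ends with exactly the start types, because a position $j\ge3$ would contribute a zero row.

For a given ladder, the same list followed by the positions $2,\dots,m+1$ appears as a subsequence after at most
$$2k^2+8k^3+m/p\le n/4$$
arrivals in expectation. By Markov's inequality, it appears within the stream with probability at least $3/4$.

**Proof of Theorem 3.** Take $q=\lfloor k/2\rfloor$. Suppose that the solution consists of the dummies and a pair $\{j,j+1\}$ from each ladder, where $j$ depends on the ladder. Within a ladder, the only swap that increases the value replaces $j$ by $j+2$. It gains a factor $\rho^2>\alpha$.

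A swap between ladders leaves one item in the first ladder, which loses a factor of at least $\rho^2$. The three items in the second ladder have a nonzero minor only if they include position $0$. That minor then equals the minor of the other two items, which is at most $\rho^{2(j+2)}$. The second ladder thus gains at most $\rho^2$, and the swap is not improving.

The stash holds only lower positions, so it offers no improving swap. Each ladder therefore advances exactly when its next position arrives, and each advance adds one item to the stash. A ladder makes all $m$ advances with probability at least $5/8$. Hence $\mathbb E|T|\ge5qm/8\ge km/6$. ∎

**Proof of Theorem 5(a).** Take $q=1$. The probability that some two consecutive arrivals have positions $\{j,j+1\}$ with $j\ge2$ is at most
$$2nmp^2=128m^3/n\le1/8.$$
Suppose that this does not happen and that start-up ends with the start types. An arriving pair can then improve the solution only by moving it from $\{0,1\}$ to $\{1,2\}$, which is an ordinary advance. The stash never holds a position beyond the current pair. So the ladder again advances one position at a time, whenever the next position arrives. With probability at least $1-\frac18-\frac18-\frac14=\frac12$, there are $m$ updates. ∎

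**Proof of Theorem 5(b).** Let $m=\lfloor\sqrt{n/80}\rfloor\ge1$, and take types $0,\dots,m+2$. Let $\mathbf L=\mathbf I+\mathbf A$, where $\mathbf A$ is skew-symmetric with
$$A_{ij}^2=6(m+3)+i+j\quad\text{for }1\le|i-j|\le2,$$
and all other entries are zero. Three distinct types have value $1+\sum_{i<j}A_{ij}^2$. Hence the triples $\{j,j+1,j+2\}$ beat all other triples, and their values increase with $j$.

Give the types $0,1,2$ probability $0.3$ each, and every other type probability $0.1/m$. Start-up ends at $\{0,1,2\}$ with probability $\frac9{10}\cdot\frac67\cdot\frac34>\frac12$. The subsequence $0,1,\dots,m+2$ appears after at most $10+10m^2\le n/4$ arrivals in expectation. With probability at least $1/4$, start-up ends at $\{0,1,2\}$ and this subsequence appears within the stream. The solution then reaches the last triple.

Every move replaces at most two items, so successive triples overlap. All $m+3$ types have therefore been kept, and $\mathbb E|T|\ge m/4$. ∎

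## D Symmetric Kernel Details

The following observation combines an approximation argument in the style of Bhaskara et al. (2020) with standard backward analysis.

**Proposition 13.** *For a symmetric DPP and fixed $k$ and $\alpha>1$, both algorithms have $\mathbb E|T|=O(\log n)$ on a random stream.*

*Proof.* By Anari et al. (2021, Lemma 23), there is $\kappa=2^{O(k)}$ with the following property. For all $k$-sets $O,S$ and every $x\in O$, some $a\in S$ satisfies
$$f(O)f(S)\le\kappa f(O-x+a)f(S-a+x).$$
Let $O$ be optimal within $S_0\cup\{x_1,\dots,x_t\}$. Apply the inequality to each $x\in O\setminus K_t$ in turn, taking $S$ to be the solution that rejected $x$. Each step loses a factor of at most $\kappa\alpha$, and the result lies in $K_t$. Repeat with $S=S_t$, using (1). This gives $f(S_t)\ge f(O)/(\kappa\alpha)^{2k}$.

Consequently, only $O(1)$ updates occur while the optimal value of the prefix stays fixed. That value increases at time $t$ only if $x_t$ belongs to every optimal set, which has probability at most $k/t$. Summing over $t$ proves the claim. ∎
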